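# On the Efficiency of Stochastic Branch and Bound with Monotone Bounds

Claude

*Autonomous unpublished manuscript*

## Foreword

A stochastic branch and bound method must keep choosing between observing a set of solutions again and partitioning it. We determine how well this choice can be made. We assume a fixed partitioning rule, a unique optimal solution, and lower bounds that are monotone under inclusion and are observed with independent sub-Gaussian errors. Efficiency is measured against the sampling cost $H$ of the cheapest partition that proves optimality.

Suppose that a partition can only be refined, as in the method of Norkin, Ermoliev and Ruszczyński, and that each set is split into boundedly many parts. Then the best possible guarantee on the expected number of observations is $H^{3/2}$, up to logarithmic factors. If a method may return to sets it has already split, the best guarantee at a fixed error probability is $H\log H$, up to powers of $\log\log H$. Neither guarantee depends on the number of solutions or on the depth of the tree.

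## 1 Introduction

Norkin, Ermoliev and Ruszczyński [13] introduced the stochastic branch and bound method for minimizing $F(x)=\mathbf E f(x,\theta)$ over a finite set, and proved that it converges with probability one. They closed by asking for a probabilistic concept of efficiency, and for partitioning and observation rules derived from it. This paper gives such a concept and finds nearly optimal rules.

The difficulty is already visible for one set. If its lower bound exceeds the optimal value by $\gamma$, about $\gamma^{-2}$ observations discard it. Its parts may have much better bounds, and then splitting saves work. They may also have the same bound, and then splitting multiplies the work. The method knows neither $\gamma$ nor which case it faces.

Let $H$ be the least sum of the numbers $\gamma^{-2}$ over the partitions that isolate the optimal solution. Let $T$ be the number of observations and $\delta$ the permitted error probability. With normal errors, every correct method needs order $H\log(1/\delta)$ observations on every problem with positive optimal value (Proposition 2.2). Under the assumptions of section 2 we prove two further pairs of results.

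- **Methods that only refine the partition.** With bounded branching, explicit rules attain $\mathbf ET=O\big(H^{3/2}\log^3H\,\log(H/\delta)\big)$. Even on binary trees, no rules can guarantee less than order $H^{3/2}\log(1/\delta)$ (Theorems 3.1 and 3.2). In particular, no allocation index used within this scheme is always within a constant factor of $H$.
- **Unrestricted methods.** With arbitrary branching, one can attain $\mathbf ET=O\big(H\log(1/\delta)+H\log H\,(\log\log H)^6\big)$. Order $H\log H/(\log\log H)^2$ is sometimes necessary (Theorems 4.3 and 4.4).

With exact bounds, the optimality of best-first search is classical [5]. For stochastic bounds, the extensions in [14] and [15] establish convergence, and [6] estimates the complexity of search in belief trees. In Lipschitz optimization [2], [16], known smoothness indicates the precision appropriate to a cell. We have no such information.

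The closest work is that of Chen and Chen [4]. They study the choice between sampling and expanding a node of a minimax tree, with different oracles, and allow expanded nodes to be sampled again. Their cost is within a factor quadratic in the depth of a recursive reference cost. Comparison with a cheapest certificate goes back to [3], and unknown query costs are studied in [12]. Borrowed techniques are credited where they are used.

Section 2 describes the model. Sections 3 and 4 treat the two classes of methods and can be read independently. Section 5 contains conclusions.

## 2 The model and the cost of a certificate

Let $X$ be finite, with $|X|\ge2$. A known partitioning rule splits every set that is not a singleton into at least two *children*. Starting from $X$, it generates a tree $\mathcal T$ whose leaves are the singletons. A *cut* is a partition of $X$ into members of $\mathcal T$. We make two assumptions.

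**(A1)** There is an unknown function $L:\mathcal T\to[0,1]$ such that $L(\{x\})=F(x)$, and $L(S)\le L(S')$ whenever $S'\subset S$. The minimum $F^*$ of $F$ is attained at a single point $x^*$.

**(A2)** An observation of $S\in\mathcal T$ is a new independent copy of a random variable $\xi(S)$ satisfying $\mathbf E\exp\{t(\xi(S)-L(S))\}\le\exp(t^2/2)$ for all real $t$.

Thus an average of $n$ observations deviates from $L(S)$ by $\eta$ or more, in a given direction, with probability at most $\exp(-n\eta^2/2)$. A problem is *normal* if every $\xi(S)$ is normal with variance one.

**Example.** Let $0\le f\le1$ and let $F$ have a unique minimizer. The interchange estimate of [13], $\xi(S)=\min_{x\in S}f(x,\theta)$, satisfies both assumptions when a new $\theta$ is drawn for each observation.

A method chooses its observations sequentially and may randomize. It is *$\delta$-correct* if on every problem it stops almost surely and returns $x^*$ with probability at least $1-\delta$. We write $N_S$ for the number of observations of $S$, and $T=\sum_SN_S$. Only observations are counted.

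Throughout, $\delta\le1/10$, $\kappa=\log(1/(2.4\delta))$ and $\eta_j=2^{-j/2}$. The letter $c$ denotes positive constants that may change from line to line.

Define
$$H=\min_{\mathcal P}\sum_{V\in\mathcal P,\ V\ne\{x^*\}}\big(L(V)-F^*\big)^{-2},\tag{2.1}$$
where $\mathcal P$ ranges over the cuts that contain $\{x^*\}$ and whose other members satisfy $L(V)>F^*$. Fix a minimizing cut $\mathcal P^*$ and put $\Delta=H^{-1/2}$. Every $V\ne\{x^*\}$ in $\mathcal P^*$ has $L(V)\ge F^*+\Delta$. At most $|\mathcal P^*|-1\le H$ sets of the tree lie strictly above $\mathcal P^*$.

**Lemma 2.1.** *Consider a normal problem with $F^*>0$ and a $\delta$-correct method with $\mathbf ET<\infty$. For every $x\ne x^*$,*
$$\sum_{S\ni x}\big(L(S)-F^*\big)_+^2\,\mathbf EN_S\ge2\kappa.\tag{2.2}$$

**Proof.** We use the following consequence of [9, Lemma 1]. If two normal problems $L,L'$ have different solutions, then $\frac12\sum_S(L(S)-L'(S))^2\,\mathbf E_LN_S\ge\kappa$.

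For small $\eta>0$, put $L'(S)=\min\{L(S),F^*-\eta\}$ when $x\in S$, and $L'=L$ elsewhere. This problem satisfies (A1) and has solution $x$. Let $\eta\to0$. ∎

**Proposition 2.2.** *On every normal problem with $F^*>0$, every $\delta$-correct method has $\mathbf ET\ge2\kappa H$.*

**Proof.** Assume $\mathbf ET<\infty$ and put $y_S=(L(S)-F^*)_+^2\mathbf EN_S/(2\kappa)$. Draw $u$ uniformly from $(0,1)$. On the path from $X$ to each $x\ne x^*$, select the first set at which the accumulated sum of the $y_S$ reaches $u$. It exists by (2.2).

The selected sets and $\{x^*\}$ form a cut admissible in (2.1), and $S$ is selected with probability at most $y_S$. The expected cost of this cut is therefore at most $\mathbf ET/(2\kappa)$. ∎

## 3 Methods that only refine the partition

We call a method *refining* if, after observing a set with more than one element, it never observes a set properly containing that one. Singletons may be observed at any time. This covers the scheme of [13] with any rules. There, lower bounds are observed on a partition that is successively refined, and upper bounds are observed at individual points.

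### 3.1 A limit on efficiency

**Theorem 3.1.** *For every integer $d\ge2$ there is a binary tree on which every $\delta$-correct refining method has a normal problem with $H\le d^2$ and*
$$\mathbf ET\ \ge\ \frac{\kappa d}{4}\,H\ \ge\ \frac\kappa4\,H^{3/2}.$$

Since $d$ is arbitrary, no guarantee $C(\delta)H^\beta$ with $\beta<3/2$ is possible. The proof uses the first-moment identity that underlies size-biased branching processes [11].

**Proof.** Let $X$ have children $\{x^*\}$ and $Y$, where $Y$ carries a complete binary tree of depth $2d$. Depths are measured from $Y$.

Declare $Y$ *open*. At depths $1,\dots,d$, a set is open if its parent is open and its own independent fair coin shows heads. At greater depths, a set is open if its parent is open. Put $L(X)=0$ and $F(x^*)=1/2$. Inside $Y$, put $L=1/2+1/d$ on open sets that are not singletons, and $L=1$ on all other sets. Then (A1) holds, and the cut $\{\{x^*\},Y\}$ gives $H\le d^2$. Let $\bar{\mathbf E}$ include averaging over the coins.

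*The average certificate is cheap.* Let $p_j$ be the probability that some set of depth $j$ is open. For $j<d$ we have $p_{j+1}=p_j-p_j^2/4$, so $1/p_{j+1}\ge1/p_j+1/4$. Hence $p_d\le4/(d+4)$.

If no set of depth $d$ is open, the closed children of open sets partition $Y$, at cost $4$ each. The expected number of such children is $d$. Therefore
$$\bar{\mathbf E}H\le4d+d^2p_d\le8d.\tag{3.1}$$

*The average run is expensive.* We may assume $\bar{\mathbf E}T<\infty$. For $S\subset Y$, let $Z_S$ be the number of open sets of depth $d$ that meet $S$.

Fix the coins and an open set $Y'$ of depth $d$. Average (2.2) over the $2^d$ points of $Y'$. A singleton receives the coefficient $2^{-d}/4\le d^{-2}$, so
$$\sum_{S\subset Y,\ S\cap Y'\ne\emptyset}\mathbf EN_S\ge2\kappa d^2.$$
Sum over $Y'$ and average over the coins. Since $\bar{\mathbf E}Z_Y=1$,
$$\bar{\mathbf E}\sum_{S\subset Y}N_SZ_S\ge2\kappa d^2.\tag{3.2}$$

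For sets of depth at least $d$, we have $Z_S\le1$. Let $S$ have smaller depth. If a refining method observes $S$ at time $t$, all its earlier observations concern singletons or sets not properly inside $S$. Their laws do not depend on the coins strictly below $S$. Given the other coins, the event that $S$ is observed at time $t$ is therefore independent of those coins. Averaging $Z_S$ over them gives $1$ if $S$ is open and $0$ otherwise.

Consequently the left side of (3.2) is at most $\bar{\mathbf E}T$. Comparison with (3.1) gives an outcome of the coins for which $\mathbf ET\ge\kappa dH/4$. ∎

### 3.2 Outline of the method

A set $V\in\mathcal P^*$ that has been split by mistake can still be discarded, provided all its pieces are observed together. The cost is proportional to the number of pieces. We shall keep that number near $\sqrt H$.

To do so, we divide the depths into bands of height $D\approx\sqrt H$ and work depth first inside a band. Depth-first work leaves $O(D)$ sets pending. If the bands are shifted at random, as in [1], only about $H/D$ sets above $\mathcal P^*$ lie on their boundaries. A larger accumulation of boundary sets shows that the search has reached $\mathcal P^*$, and partitioning is then suspended. Sample sizes follow a universal schedule of the kind used in [10].

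The value $F^*$ is located by bisection. Since the method cannot restart, we must also bound the fragmentation caused by wrong guesses of $F^*$ and $H$.

### 3.3 The algorithm

Suppose every set has at most $b$ children. In the rest of section 3, constants may depend on $b$. The method starts with the partition $\{X\}$ and works in stages $k=1,2,\dots$, with
$$D=2^k,\quad B=4^k,\quad \varepsilon=2^{-k},\quad m=(b+1)D,\quad M=100(k+1)m,$$
and $\Lambda=\lceil\log(1/\delta)+Ck\rceil$. The constant $C=C(b)$ is fixed below.

A *test of scale $j$* of a set $S$ is an average $\bar\xi$ of $2^{j+1}\Lambda$ new observations. Let $\ell(S)$ be the largest value of $\bar\xi-\eta_j$, and $u(S)$ the smallest value of $\bar\xi+\eta_j$, among the tests of $S$ in the current stage. If there are none, these values are $-\infty$ and $+\infty$.

Each stage has three steps.

**Initialization.** Draw a uniform residue modulo $D$. A set is a *gate* if it is a singleton or if its depth has this residue. Test every previously tested member of the partition again, at the largest scale used for it so far.

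**Bisection.** Start with $[z_-,z_+]=[0,1]$ and repeat the following $k$ times. Run the probe described below at the midpoint $z$. If all members of the partition then have $\ell>z$, put $z_-=z$. Otherwise put $z_+=z$.

**Stopping.** Run a probe at $z_-+3\varepsilon$. If a singleton of the partition has $u$ smaller than $\ell(S)$ for every other member $S$, return it. Otherwise begin the next stage.

A *probe at level $z$* lists the members of the partition with $\ell\le z$, in the left-to-right order of the tree. It divides the list into consecutive blocks of $M$ sets, the last possibly shorter, and treats one block at a time. Initially all sets of the block are *active*. The block ends when no active set remains. Sets created during its treatment are called *new*.

Iterations are numbered $t=1,2,\dots$ throughout the probe, which is interrupted if it needs more than $51B$ of them. An iteration has three steps.

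**Bound estimation.** Let $2^j$ be the largest power of two dividing $t$. Test every active set at scale $j$.

**Deactivation.** Deactivate every set with $\bar\xi\ge z+4\eta_j$. Also deactivate a singleton with $\bar\xi\le z-4\eta_j$, but use this second rule for at most one singleton per probe. Deactivated sets remain in the partition.

**Partitioning.** If more than $D$ active new sets are gates, do nothing. Otherwise split a deepest active new set that is not a gate. If there is none, split any active set that is not a singleton, if one exists. The children replace it and become active.

### 3.4 Efficiency

**Theorem 3.2.** *Assume (A1) and (A2), and let every set have at most $b$ children. The method is refining and $\delta$-correct, and*
$$\mathbf ET\le c(b)\,H^{3/2}\log^3(2H)\,\log(2H/\delta).$$

**Proof.** Only members of the current partition are tested, so the method is refining.

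*Step 1: cost and correctness.* There are never more than $D+b$ active new gates.

Consider the other active new sets. They all descend, through sets that are not gates, from the last set split when none of them was present. They therefore occupy at most $D-1$ depths. Those of equal depth are siblings, because a deepest one is always split. In total there are at most $D+b+b(D-1)=m$ active new sets.

The powers $2^j$ used in one probe sum to at most $ckB$. Hence stage $k$ makes at most $ck^28^k$ tests and at most
$$ck^38^k\Lambda\tag{3.3}$$
observations. The repeated tests in Initialization are covered by summing the same estimates over earlier stages.

Call a stage *valid* if all its tests satisfy $|\bar\xi-L(S)|\le\eta_j$. A single test violates this with probability at most $2e^{-\Lambda}$. Choose $C$ so that stage $k$ is invalid with probability at most $\delta2^{-64k}$. A valid stage cannot return a wrong point, so the error probability is at most $\delta$.

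*Step 2: fragmentation.* Put $z^*=F^*+\Delta/2$. Call $S$ *settled* if it has been tested at a scale $j$ with $L(S)-2\eta_j>z^*$. In a valid stage, settled members of the partition have $\ell>z^*$ after Initialization.

Fix $V\in\mathcal P^*$ with $V\ne\{x^*\}$. Let $p$ be the number of unsettled members of the partition contained in $V$. In a valid stage, a probe at a level $z\le z^*$ lists only unsettled sets. The listed sets that meet $V$ are either one set containing $V$, or at most $p$ consecutive sets. Thus
$$\text{at most }p/M+2\text{ blocks meet }V.\tag{3.4}$$

We claim that every probe of a valid stage, at any level, changes $p$ to at most
$$(1+32m/M)\,p+66m.\tag{3.5}$$
At most $m$ new sets are left active by an interruption, and at most one is deactivated by the second rule. It remains to count the new sets $S\subset V$ that are deactivated by the first rule and stay unsettled.

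If this happens at scale $j$, then $z+3\eta_j\le L(S)\le z^*+2\eta_j$. Hence $z+\eta_j\le z^*<L(V)$, and (3.4) applies. Moreover $j\ge j_0$, where $j_0$ is the least scale with $\eta_{j_0}\le L(V)-z$.

Every thirty-second iteration of scale at least $j_0$ has scale at least $j_0+5$. At such an iteration $5\eta_j\le L(V)-z$, so by monotonicity all active subsets of $V$ are deactivated. If there were any, no active set meets $V$ during the rest of the block. Each block therefore contributes at most $32m$ sets, which proves (3.5).

Suppose now that all stages numbered in $(k/8,k]$ are valid. After stage $\lfloor k/8\rfloor$ the whole partition has at most $c\,8^{k/8}$ members, whatever was observed. The factors in (3.5) multiply to at most $e^{0.32}<3/2$ per stage. Since $\frac32\,8^{1/8}<2$, throughout stage $k$ we have
$$p\le c\left(\tfrac32\right)^k8^{k/8}+c\sum_{i\le k}\left(\tfrac32\right)^{k-i}(i+1)2^i\le c_1M.\tag{3.6}$$

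*Step 3: a successful stage.* Call the residue of stage $k$ *good* if at most $D$ sets strictly above $\mathcal P^*$ are gates. By Markov's inequality it is bad with probability at most $H/B$.

Assume that the residue is good, that the stages in $(k/8,k]$ are valid, and that $B\ge c_2H$ for a sufficiently large $c_2\ge256$. Then $3\varepsilon\le\Delta/2$. Consider a probe with
$$0\le z\le F^*-\varepsilon\qquad\text{or}\qquad F^*+\varepsilon\le z\le F^*+3\varepsilon.$$
We show that it is not interrupted.

For $V\in\mathcal P^*$, any iteration with $5\eta_j\le|L(V)-z|$ deactivates all active subsets of $V$. When $V=\{x^*\}$ and $z>F^*$, this uses the second rule, for which no other singleton qualifies. Within one block, at most $50(L(V)-z)^{-2}$ iterations therefore begin with an active subset of $V$.

The singleton $\{x^*\}$ meets at most one block and accounts for at most $50B$ iterations. For every other $V$ we have $L(V)-z\ge(L(V)-F^*)/2$. By (3.4) and (3.6), these sets account for at most $200(c_1+2)H$ iterations in all.

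In each remaining iteration, all active sets lie strictly above $\mathcal P^*$. Since the residue is good, one of them is deactivated or split. There are at most $H$ such iterations. The total is at most $51B$, as required.

It follows that Bisection preserves $z_-\le F^*\le z_++\varepsilon$. It ends with $z_+=z_-+\varepsilon$, so the last probe has $F^*+\varepsilon\le z\le F^*+3\varepsilon$. That probe ends with $u(\{x^*\})<z<\ell(S)$ for every other member $S$, and the method stops.

*Step 4: the expectation.* Let $k_1$ be the first stage with $4^{k_1}\ge c_2H$. Suppose the method goes beyond stage $k\ge k_1$. Then either all residues in the stages from $(k+k_1)/2$ to $k$ are bad, or some stage numbered above $k/16$ is invalid. The probability of this is at most $16^{-(k-k_1)}+2\cdot16^{-k}$. Multiplying by (3.3) and summing proves the theorem. ∎

## 4 Methods that may return to a partitioned set

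In this section the number of children is arbitrary, and all constants are absolute.

### 4.1 Certifying a level

The basic procedure tries to prove that $F>z$ on a given set $R\subset X$. It directs visits to the least visited parts of the tree, and places tentative *marks* that block further visits.

Confirming every mark at once would be wasteful, because marks are often superseded by marks on larger sets. We therefore confirm them gradually, as the surrounding sets receive more visits. Gradual error reduction of this kind is used in [7].

The parameters are an integer $\Lambda\ge128$, the number $\lambda=\lceil\log_2\Lambda\rceil$, a level $z\ge0$, and an integer limit $\tau\le2^{\Lambda/4}$. Sets disjoint from $R$ are ignored. If $R$ is empty, the procedure succeeds immediately.

Each set has a *count* $n(S)$, initially zero, and a *rank* $r(S)=\lfloor\log_2\max\{n(S),1\}\rfloor$. A mark has a fixed *scale* $i$ and a *strength* $s\ge i$. Initially there are no marks. Define $\sigma(S)$ to be

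- the strength of its mark, if $S$ is marked;
- $-1$, if $S$ is an unmarked singleton;
- the minimum of $\sigma$ over its children, otherwise.

Put $\pi(S)=\max\{r(S)-1,\sigma(S)\}$. The procedure $\mathrm{Certify}(R,z,\tau)$ repeats the following while $\sigma(X)<\Lambda$.

**Descent.** Start at $X$. From an unmarked set $U$, move to a child of least count among the children with $\sigma\le\pi(U)$. Stop at the first marked set, or at an unmarked singleton.

**Check.** If the descent ends at a mark of scale $i$ and strength $s$, put $t=s-i+1$. Make $96\lambda^22^i$ new observations of its set, and average all observations made for this mark. If the average is at least $z+\theta_t\eta_i$, where $\theta_t=3-(\log_2t)/\lambda$, increase the strength by one. Otherwise remove the mark. We then say that it *fails at strength $s$*.

**Visit.** If the descent ends at an unmarked singleton and $n(X)=\tau$, give up. If it ends there and $n(X)<\tau$, draw $j\ge3$ with probability $2^{2-j}$. If the path contains sets of rank $j$, put a mark of scale and strength $j$ on the smallest of them. Finally, increase every count on the path by one.

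When $\sigma(X)\ge\Lambda$, the procedure succeeds and returns the maximal marked sets. They are disjoint and cover $R$, and a returned set of scale $i$ has $n(S)\ge2^i$.

The value of $\pi$ does not increase along a descent. Hence strengths never exceed $\Lambda$, all thresholds $\theta_t$ lie in $[2,3]$, and the procedure terminates. We call a run *sound* if every returned set of scale $i$ has $L(S)\ge z+\eta_i$.

**Lemma 4.1.** *Under (A1) and (A2):*

(i) *a run is sound with probability at least $1-2^{-\Lambda}$;*

(ii) *if $L(V)>z$, the final count satisfies $\mathbf En(V)\le c\,(L(V)-z)^{-2}$;*

(iii) *the expected number of observations is at most $c\lambda^2\Lambda\tau$.*

**Proof.** Give each mark its own sequence of observations, independent of its creation. For a mark of scale $i$, let $e_t$ be the error of the average at check $t$. Each one-sided deviation of $e_t$ by $a\eta_i$ has probability at most $\exp(-48\lambda^2ta^2)$.

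(i) A returned mark has passed check $t=\Lambda-i\ge3\Lambda/4$. If $L(S)<z+\eta_i$, this requires $e_t>\eta_i$. A union bound over at most $\tau$ marks gives the assertion.

For the other two parts we need a tail estimate. A mark that fails check $t\ge2$ has passed check $\lfloor t/2\rfloor$, so $e_{\lfloor t/2\rfloor}-e_t>\eta_i/\lambda$. This has probability at most $2\exp(-12\lfloor t/2\rfloor)$. Thus, whatever the value of $L(S)$,
$$\mathbf P\{\text{the mark fails at strength}\ge s\}\le c\,2^{-8(s-i)}.\tag{4.1}$$

(ii) Let $j_0$ be the least $j\ge3$ with $6\eta_j\le L(V)-z$. A mark of scale $i\ge j_0$ inside $V$ fails only if some $e_t<-3\eta_{j_0}$. This has probability at most $c\,2^{-8(i-j_0)}$. Take the geometric mean with (4.1) when $i\ge j_0$, and use (4.1) alone otherwise. For $j\ge\max\{i,j_0\}$, a mark of scale $i$ inside $V$ then fails at strength at least $j$ with probability at most $c\,16^{-(j-\min\{i,j_0\})}$.

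For $j\ge j_0$, let $E_j$ be the event that such a failure occurs among the marks created inside $V$ by its first $2^{j+1}$ visits. These marks have scales $i\le j$, and the expected number of scale $i$ is at most $2^{j+3-i}$. Summing over $i$ gives
$$\mathbf P(E_j)\le c\,8^{-(j-j_0)}.$$

Suppose that a visit passes through $V$ while $r(V)=j$, and that it draws $j$. It marks a set $S\subset V$. At each set $U$ of the path with $S\subsetneq U\subset V$, the chosen child has count at least $2^j>n(U)/2$. The other children have smaller counts and were not chosen, so they have $\sigma\ge j$. After the visit, therefore, $\sigma(V)\ge j$. A further visit to $V$ requires $\sigma(V)=-1$, and hence the event $E_j$.

If $n(V)>2^{j_0+2q}$, then $V$ received $2^j$ visits at each rank $j$ with $j_0+q\le j<j_0+2q$, and at least one visit afterwards. Either none of these visits drew the current rank of $V$, or one of the corresponding events $E_j$ occurred. The first alternative has probability at most $e^{-4q}$. Thus $\mathbf P\{n(V)>2^{j_0+2q}\}\le c\,8^{-q}$, and $\mathbf En(V)\le c\,2^{j_0}$. This proves (ii).

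(iii) Fix $s<\Lambda$. Let $\mathcal M_s$ be the collection of marks checked at strength $s$, and let $\Phi_s$ be the number of failures at strength at least $s$. Writing $i(\mu)\le s$ for the scale of a mark $\mu$, we claim that
$$\sum_{\mu\in\mathcal M_s}2^{i(\mu)}\le n(X)+2^{s+1}\Phi_s.\tag{4.2}$$
The members of $\mathcal M_s$ that eventually fail contribute at most $2^s\Phi_s$. Call the others *lasting*.

Suppose lasting marks lie on $S\subsetneq S'$. The mark on $S'$ blocks all later descents, so $S$ was checked at strength $s$ before that mark was created. At the time of this check, $\pi(S')\ge s$ and $r(S')\le s$, whence $\sigma(S')\ge s$. Just before $S'$ received its lasting mark, $\sigma(S')=-1$. So a failure at strength at least $s$ occurred inside $S'$ between these two times.

Assign each lasting mark to the last failure at strength at least $s$ that occurred inside its set before its creation, if there is one. Two marks assigned to the same failure would be nested, which contradicts the preceding paragraph. The assigned marks therefore contribute at most $2^s\Phi_s$. By the same paragraph, the unassigned marks lie on disjoint sets, so they contribute at most $n(X)$. This proves (4.2).

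A mark failing at strength $s'$ adds at most $2^{s'+2}$ to $\sum_s2^{s+1}\Phi_s$. By (4.1), the expected contribution of a mark of scale $i$ is at most $c\,2^i$. Each visit creates such a mark with probability at most $2^{2-i}$, and $i<\Lambda$. The sum of (4.2) over $s$ therefore has expectation at most $c\Lambda\tau$. Multiplying by $96\lambda^2$ gives (iii). ∎

### 4.2 Locating the optimal value

Ordinary bisection on $z$ would cost another logarithmic factor. We avoid this by retaining rounded bounds and by giving most attempts small limits.

For $k\ge8$ put
$$B=4^k,\qquad\varepsilon=2^{-k},\qquad\Lambda=16k,\qquad\tau_0=\lceil B\lambda^2/k\rceil.$$
Then $16B\lambda^2\le2^\lambda\tau_0\le2^{\Lambda/4}$. Start with $z=0$ and $\ell(x)=0$ for all $x$. Perform $Kk$ *moves*, where $K$ is an absolute constant. A move has three steps.

**Limit.** Put $\tau=2^G\tau_0$, where $G\in\{0,\dots,\lambda\}$ is random and $\mathbf P\{G\ge g\}=2^{-g}$.

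**Trials.** Bisect the ordered list of increments $1,\frac12,\dots,2^{-k-1}$, moving to larger increments after a success and to smaller ones otherwise. The trial of an increment $a$ runs $\mathrm{Certify}(\{x:\ell(x)<z+a\},\,z+a,\,\tau)$. There are at most $\lambda$ trials.

**Update.** If some trial succeeded, replace $z$ by the highest successful level. For each set of scale $i$ returned by that trial, *record* the value $z$ rounded up to a multiple of $2^{-\lceil i/2\rceil}$. Raise $\ell$ to at least this value on that set.

We always have $\ell\ge z$. As long as all runs are sound, we also have $\ell\le F$, and so $z\le F^*$.

**Lemma 4.2.** *The moves use at most $cBk\lambda^6$ observations in expectation. There are absolute constants $K$ and $c_3$ such that, if $B\ge c_3H$, they end with $F^*-\varepsilon\le z\le F^*$ with probability at least $0.98$.*

**Proof.** The cost follows from Lemma 4.1(iii) and $\mathbf E\tau\le(\lambda+1)\tau_0$. In the rest of the proof, constants denoted by $c$ or $c_0$ do not depend on $K$. By enlarging $c_3$ we may assume that $k$ is large and that $k\ge K$.

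Call a move *early* if all preceding runs were sound and $d=F^*-z>\varepsilon$ at its start. Its *index* $q\in\{0,\dots,k-1\}$ is defined by $2^{-q-1}<d\le2^{-q}$. Call it *good* if none of its trials with increment at most $d/2$ gives up. A good move raises $z$ by more than $d/4$. Since $(3/4)^3<1/2$, there are at most three good early moves of each index.

*The cost of a trial.* For $V\in\mathcal P^*$ put $w(V)=(L(V)-F^*)^{-2}$, except that $w(\{x^*\})=B$. Extend $w$ additively to unions of these sets. Then $w(X)\le2B$.

Let $U_q(V)$ be the largest set containing $V$ with $L\ge F^*-2^{-q}$. Take the first $q\ge0$ for which $w(U_q(V))\le4^q$. The resulting sets $U=U_q(V)$ form a cut $\mathcal U$, because all members of $\mathcal P^*$ inside $U$ share the sets $U_0,\dots,U_q$. Denote the corresponding number by $q(U)$.

Put $J_q=[F^*-2^{-q},\,F^*-2^{-q-2}]$. For an early move of index $q$, define
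$$h=\sum_{\substack{U\in\mathcal U\\ q(U)>q}}4^{q-q(U)}w(U)+\sum_{\substack{U\in\mathcal U\\ q(U)\le q}}w(U)\,\mathbf 1\{\ell(x)\in J_q\text{ for some }x\in U\}.\tag{4.3}$$
We claim that a trial with increment at most $d/2$ has conditional expectation $\mathbf En(X)\le c_0h$. Its level is below $F^*-2^{-q-2}$, and so below $F^*-\varepsilon/2$.

For a set with $q(U)\le q+3$, Lemma 4.1(ii) gives $\mathbf En(U)\le cw(U)$. Moreover, $U$ receives no visits unless $\ell$ takes a value in $J_q$ on it.

The sets with $q(U)>q+3$ are grouped into sets $U'=U_{q+3}(V)$. Lemma 4.1(ii) gives $\mathbf En(U')\le c4^q$. Distribute this amount among the sets $U\subset U'$ in proportion to $w(U)$, and use $w(U')>4^{q(U)-1}$. This proves the claim.

*The sum over good moves.* We next show that
$$\mathbf E\sum_{\text{good early moves}}h\le cB\lambda.\tag{4.4}$$
The first sum in (4.3) contributes at most $cB$, by summing a geometric series.

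For the second sum, fix $U\in\mathcal U$. Once the index has reached $q(U)$, no sound run returns a set properly containing $U$. From then on, the initial value and the values recorded for such sets contribute one fixed value to $\ell$ on $U$.

Let $\nu$ be the total number of visits to $U$ in all trials with level at most $F^*-\varepsilon$. Then $\mathbf E\nu\le cKk\lambda4^{q(U)}$. A subset of $U$ recorded before an early move has $2^i\le\nu$. The values recorded for these subsets, if there are any, are therefore multiples of a common power of two $g\ge1/(2\sqrt\nu)$.

Any number belongs to at most three intervals $J_q$. Apart from the largest multiple of $g$ below $F^*$, a multiple of $g$ can belong to $J_q$ only if $2^{-q}\ge g$. The number of indices at which $U$ contributes to the second sum is thus at most
$$8+\tfrac12\log_2\big(1+\nu4^{-q(U)}\big).$$
By Jensen's inequality and $K\le k$, its expectation is at most $c\lambda$. This proves (4.4).

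*The number of early moves.* By Markov's inequality, an early move with $\tau\ge2c_0\lambda h$ is good with probability at least $1/2$. Since $h\le2B$, such a limit is available when $k$ is large. Given the past, the move is therefore good with probability at least
$$\frac{\tau_0}{2(\tau_0+4c_0\lambda h)}.$$
If $N$ is the number of early moves, this and (4.4) give
$$\tau_0\mathbf EN\le2\,\mathbf E\sum_{\text{good early moves}}(\tau_0+4c_0\lambda h)\le6k\tau_0+cB\lambda^2\le ck\tau_0.$$

Choose $K$ so that $\mathbf P\{N=Kk\}\le0.01$. By Lemma 4.1(i), all runs are sound with probability at least $0.99$. If they are sound and some move is not early, the conclusion holds. ∎

### 4.3 The algorithm and its efficiency

The method performs independent stages $k=8,9,\dots$, with the parameters of section 4.2. As in [8], search is separated from verification.

**Level.** Perform the moves of section 4.2 and put $z'=z+2\varepsilon$.

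**Candidate.** Run $\mathrm{Certify}(X,z',B)$. Let $\hat x$ be a point whose singleton has the largest count.

**Certificate.** Run $\mathrm{Certify}(X\setminus\{\hat x\},z',B)$. If it gives up, begin the next stage.

**Verification.** Put $A=\lceil8\log(2^{k+1}(B+1)/\delta)\rceil$. Average $2^iA$ new observations of each returned set of scale $i$, and $BA$ new observations of $\{\hat x\}$. Return $\hat x$ if each of the former averages exceeds $z'+\eta_i/2$ and the latter is below $z'-\varepsilon/2$. Otherwise begin the next stage.

**Theorem 4.3.** *Under (A1) and (A2), this method is $\delta$-correct on every tree. With $\bar H=H+16$,*
$$\mathbf ET\le c\,H\Big(\log\frac1\delta+\log\bar H\,(\log\log\bar H)^6\Big).$$

**Proof.** The returned sets satisfy $\sum2^i\le B$. Except with probability $\delta2^{-k}$, all errors in Verification are smaller than $\eta_i/2$ and $\varepsilon/2$, respectively. In that case acceptance implies $F(\hat x)<z'<F(x)$ for every $x\ne\hat x$. Summing over the stages bounds the error probability by $\delta$.

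By Lemmas 4.1 and 4.2, the expected cost of stage $k$ is at most $c4^k(\log(1/\delta)+k\lambda^6)$.

Let $B/H$ exceed a sufficiently large constant. With probability at least $0.98$,
$$F^*+\varepsilon\le z'\le F^*+2\varepsilon\le F^*+\Delta/2.$$
In that case Lemma 4.1(ii), applied to the members of $\mathcal P^*$, shows that each of the next two runs makes at most $cH$ expected visits outside $\{x^*\}$.

A sound Candidate run cannot succeed, so it makes $B$ visits. Thus $\hat x=x^*$, except with probability $cH/B+2^{-\Lambda}$. The Certificate run then succeeds and is sound, except with the same probability. Verification then accepts, except with probability $\delta2^{-k}$.

Each such stage therefore stops with probability at least $15/16$. Summing the expected costs completes the proof. ∎

### 4.4 A limit on efficiency

By Proposition 2.2, the first term in Theorem 4.3 is necessary. We now show that the exponent of $\log H$ in the second term cannot be reduced.

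**Theorem 4.4.** *There is a sequence of binary trees on which every $\delta$-correct method has normal problems with $H\to\infty$ and*
$$\mathbf ET\ge c\,\frac{H\log H}{(\log\log H)^2}.$$

**Proof.** We first record a change of measure inequality. For two normal problems, let $\rho$ be the likelihood ratio of $L$ to $L'$, and put $I=\sum_SN_S(L(S)-L'(S))^2$, both evaluated at the current time. Under $L'$, the process $\rho^2e^{-I}$ is a nonnegative martingale of mean one. Let an event $E$ be determined at a stopping time that is finite on $E$, and suppose $I\le1$ on $E$. The Cauchy–Schwarz inequality gives
$$\mathbf P_L(E)\le\sqrt{e\,\mathbf P_{L'}(E)}.\tag{4.5}$$

Let $a\ge4$ be a power of two. Let $X$ have children $\{x^*\}$ and $Y$, where $Y$ carries a complete $a$-ary tree of height $a$, with $N=a^a$ leaves. Put $q_j=2/(j+2)$. Independently, call each set $S\subset Y$ of height $j$ *cheap* with probability $q_j$.

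Put $w(S)=4q_j|S|$ for cheap sets and $w(S)=4|S|$ for the others. Define $L(X)=0$, $F(x^*)=1/2$, and $L(S)=1/2+w(S)^{-1/2}$ for $S\subset Y$. Since $aq_j\ge1$, (A1) holds. Let $\bar{\mathbf E}$ include averaging over these choices.

Singletons are always cheap, so the maximal cheap sets partition $Y$. Hence
$$\bar{\mathbf E}H\le4N\sum_{j=0}^aq_j^2\prod_{i=j+1}^a(1-q_i)=4N\sum_{j=0}^aq_j^2\,\frac{(j+1)(j+2)}{(a+1)(a+2)}\le\frac{16N}{a}.\tag{4.6}$$
Also $4N/a\le H\le4N$ for every outcome.

Fix an outcome and a point $x\in Y$. Apply (4.5) to the alternatives of Lemma 2.1, and let $\eta\to0$. The probability of returning $x^*$ with $\sum_{x\in S\subset Y}N_S/w(S)<1$ is then at most $\sqrt{e\delta}$. So this sum is at least one with probability at least $1-\delta-\sqrt{e\delta}\ge1/3$. Summing over $x$ gives
$$N/3\le\sum_{S\subset Y}|S|\,\bar{\mathbf E}\min\{1,N_S/w(S)\}.\tag{4.7}$$
Singletons and sets that are not cheap contribute at most $\bar{\mathbf E}T/4$ to the right side.

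Let $S$ have height $j\ge1$, and put $v=4q_j|S|$. Changing its status alters only $L(S)$, and by less than $v^{-1/2}$. For $t<v$, apply (4.5) to the event $\{N_S>t\}$, at the moment the observation that would realize it is requested. Average over the other sets, integrate over $t$, and use Jensen's inequality and $1-q_j\ge1/3$. We obtain
$$\bar{\mathbf E}\big[\min\{1,N_S/v\}\mid S\text{ cheap}\big]\le\sqrt{3e\,\bar{\mathbf E}N_S/v}.$$
Since $\sum_{j=1}^aq_j\le2\log a$, (4.7) and the Cauchy–Schwarz inequality yield
$$N/3\le\bar{\mathbf E}T/4+c\sqrt{N\log a\cdot\bar{\mathbf E}T}.$$

Thus $\bar{\mathbf E}T\ge cN/\log a$. By (4.6), some outcome has $\mathbf ET\ge cHa/\log a$. As $\log H$ is of order $a\log a$, this is the stated bound.

Finally, replace each $a$-fold split by a balanced binary tree. Give each inserted set the value of $L$ on the smallest original set containing it. This leaves $H$ unchanged. An observation of an inserted set can be simulated by one of the original set, so the bound holds on the binary tree as well. ∎

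## 5 Conclusions

The cost of the cheapest certificate provides a concept of efficiency for stochastic branch and bound. Under (A1), (A2) and bounded branching, the best rules within the scheme of [13] have exponent exactly $3/2$ in this cost. The loss comes from never observing a set again after it has been split. Once that restriction is lifted, the loss is a single logarithm, up to powers of $\log\log H$. On each normal problem with $F^*>0$, the unrestricted method is within an absolute constant of the best possible as $\delta\to0$.

Several questions remain. We have not determined the exact logarithmic factors in section 3, or the exact power of $\log\log H$ in section 4. The constants are large, and the methods have not been tested numerically. The results concern a fixed partitioning rule and independent observations of the bounds. Common random numbers, or use of the minimizers of sampled problems, supply additional information and may permit different rates.
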